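# A COUNTING PROOF OF THE RANKING CERTIFICATE FOR BINARY-SCORE LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order of $M$ models can be certified by running McNemar's exact test on every pair at level $\delta/(M-1)$ and publishing only if no test fails. Anonymous (2027) proved that, for a fixed set of models with binary scores on a fixed number of shared i.i.d. items, this publishes a strictly worse model above a better one with probability at most $\delta$. We give a self-contained proof in two short paragraphs. It keeps their union bound over true neighbours and replaces the analysis of the test by one sorted list, in which the misleading outcomes come first and are also the least likely. Under the same assumptions it proves more: the guarantee holds simultaneously for all divisions of the models into ordered tiers whose cross-tier pairs pass. We also derive that paper's single-pair and mixture lower bounds, for procedures using a bounded number of i.i.d. items, from one calculation.

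## 1 INTRODUCTION

An order of twenty models makes 190 pairwise claims, and an evaluator can certify all of them while dividing the error budget by only 19. This is the ranking certificate of Anonymous (2027, Theorem 4), which we call the source paper and whose main theorem we take it to be. It is exact at every sample size and allows any dependence between the models' scores on an item.

The source proof is already short, but it passes through several facts about the binomial law. It conditions on the number of disagreements, identifies the conditional distribution, introduces a critical value, and quotes the stochastic monotonicity of the binomial family. It then reopens that argument for tied models, about which its per-pair theorem says nothing.

**What this paper does.** We replace those steps by one observation. List the ways in which two models can split the items they disagree on, starting with those most favourable to the weaker model. The test can pass only near the top of the list, and the top of the list holds its least likely entries. The only inequality needed is that the smallest entries of a list average no more than the whole list.

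**Contributions.** All results concern a fixed set of models with binary scores on shared i.i.d. items.

- A counting proof of the ranking certificate at a fixed sample size, with the original level and population ties allowed (§4.2). It quotes no earlier result.
- The same guarantee for tier lists, from the same proof, so that the certificate need not be all or nothing (§4.3).
- A direct derivation of the source paper's other headline results, its two lower bounds, for pairs in which each model sometimes beats the other and procedures that use at most $n$ items (§3).

The reduction to $M-1$ true neighbours and the tilted laws of §3 belong to the source paper. §5 says exactly what is kept and what is removed.

## 2 WHAT HAS TO BE PROVED

### 2.1 Models, items and errors

Fix $M\ge2$ models, a sample size $n$ and $\delta\in(0,1)$. Items are drawn independently from a law $G$, and model $j$ scores $Y_{j,i}\in\{0,1\}$ on item $i$. Write $\mathbb P$ for the law of one item's score vector, which is arbitrary, and $\theta_j=\mathbb E[Y_{j,i}]$. Placing $j$ above $k$ is an *inversion* if $\theta_j<\theta_k$. As in the source paper, tied models may be placed either way.

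### 2.2 Patterns and their probabilities

For an ordered pair $(j,k)$ put

$$D_i=Y_{j,i}-Y_{k,i},\qquad p_\pm=\mathbb P(D_i=\pm1),\qquad s=p_++p_-,$$

so that $\theta_j-\theta_k=p_+-p_-$. A *pattern* is a value of $(D_1,\dots,D_n)$, and its *support* is the set of its nonzero positions. Let $n_+$ and $n_-$ count its entries $+1$ and $-1$, and let $m=n_++n_-$. By independence, with $0^0=1$, the pattern has probability

$$p_+^{\,n_+}\,p_-^{\,m-n_+}\,(1-s)^{n-m}. \tag{1}$$

### 2.3 The test is a count

McNemar's exact one-sided p-value for placing $j$ above $k$ is $p_{jk}=2^{-m}\sum_{u\ge n_+}\binom mu$. Equivalently,

$$p_{jk}=2^{-m}\,\#\{\text{patterns with the same support and at least } n_+ \text{ entries } +1\}. \tag{2}$$

We define $p_{jk}$ for both directions of every pair, whichever model leads in the sample.

## 3 WHY SO MANY ITEMS ARE NEEDED

This section treats the lower bounds. The proof of the certificate in §4 does not depend on it.

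### 3.1 Reweighting one pair

Take a pair $e=(j,k)$ with $p_+>p_->0$ and put $a=p_+/s$. For $0\le\eta<\frac12$, multiply the item law by the weight

$$\frac{\frac12-\eta}{a}\ \text{ if } D=+1,\qquad \frac{\frac12+\eta}{1-a}\ \text{ if } D=-1,\qquad 1\ \text{ if } D=0.$$

The weight has mean one, so the result is an item law. We write $Q_{e,\eta}$ for it and for the law it induces on scores. This is the source paper's tilt. Under it $\theta_j-\theta_k=-2\eta s$, and the likelihood ratio of $n$ items is

$$L_{e,\eta}=\Big(\frac{\frac12-\eta}{a}\Big)^{n_+}\Big(\frac{\frac12+\eta}{1-a}\Big)^{n_-}. \tag{3}$$

For laws on a finite set, total variation is $\mathrm{TV}(\mu,\nu)=\sum_x(\mu(x)-\nu(x))_+$.

### 3.2 Both bounds at once

**Theorem 1 (Item requirement).** *Let $e_1,\dots,e_h$ be pairs, each with $p_+>p_->0$, and let $\pi_1,\dots,\pi_h\ge0$ sum to one. Consider a procedure, possibly randomized or adaptive, that uses at most $n$ i.i.d. items. Suppose that*

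- *under $G$, it certifies a complete order with no inversion with probability at least $1-\beta$;*
- *under each $Q_{e_r,\eta}$ with $0<\eta<\frac12$, it certifies a complete order with an inversion with probability at most $\alpha$.*

*Then, for all $\eta_1,\dots,\eta_h\in[0,\frac12)$,*

$$\mathrm{TV}\Big(\mathbb P^n,\sum_r\pi_rQ_{e_r,\eta_r}^n\Big)\ \ge\ 1-\alpha-\beta. \tag{4}$$

*For a single pair $e$ at $\eta=0$, the left side is*

$$\sum_{m=0}^n\binom nm s^m(1-s)^{n-m}\ \mathrm{TV}\big(\mathrm{Bin}(m,a),\mathrm{Bin}(m,\tfrac12)\big). \tag{5}$$

*Proof.* Draw all $n$ items in advance, whether or not the procedure reads them, and take expectations under $G$. Let $A$ be the event that it certifies a complete order that is correct for $G$. Such an order is wrong for $Q_{e_r,\eta}$ when $\eta>0$, so $\mathbb E[\mathbf 1_AL_{e_r,\eta}]\le\alpha$. By (3) this expectation is a polynomial in $\eta$, so the inequality also holds at $\eta=0$. With $L=\sum_r\pi_rL_{e_r,\eta_r}$,

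$$1-\beta-\alpha\ \le\ \mathbb E[\mathbf 1_A(1-L)]\ \le\ \mathbb E[(1-L)_+].$$

The last term is the total variation in (4), because $L$ is the likelihood ratio of the mixture. For one pair at $\eta=0$, there are $\binom nm\binom mu$ patterns with $m$ nonzero entries and $n_+=u$. By (1) and (3), each contributes

$$s^m(1-s)^{n-m}\big(a^u(1-a)^{m-u}-2^{-m}\big)_+$$

to $\mathbb E[(1-L)_+]$. Summing over $u$ and then $m$ gives (5). □

Taking $\alpha=\beta=\delta$ gives Theorems 1 and 2 of the source paper. In particular, no such procedure can work with fewer items than the least $n$ at which (5) reaches $1-2\delta$.

## 4 THE CERTIFICATE FROM ONE SORTED LIST

### 4.1 Few outcomes can mislead, and they are the least likely

Suppose two models disagree on three given items, and $k$ wins a disagreement twice as often as $j$. Table 1 lists the eight possibilities in decreasing order of $j$'s wins. The p-value in position $\ell$ is at least $\ell/8$, while the probabilities never decrease along the list. At level $\frac12$, only the first half of the list places $j$ above $k$, and that half carries $7/27$ of the weight.

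**Table 1:** The sorted list for $m=3$ and $p_-=2p_+$.

| Position $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Signs | +++ | ++− | +−+ | −++ | +−− | −+− | −−+ | −−− |
| $8\,p_{jk}$ | 1 | 4 | 4 | 4 | 7 | 7 | 7 | 8 |
| Relative probability | 1 | 2 | 2 | 2 | 4 | 4 | 4 | 8 |

### 4.2 The theorem and its proof

A *tier list* assigns each model $j$ an integer $\rho(j)$ and places $j$ above $k$ when $\rho(j)<\rho(k)$. A complete order is a tier list with one model in each tier. Call a tier list *supported* if $p_{jk}\le\delta/(M-1)$ whenever it places $j$ above $k$.

**Theorem 2 (Ranking certificate).** *For $M\ge2$ fixed models with binary scores on $n$ shared i.i.d. items, the probability that some supported tier list contains an inversion is at most $\delta$. The dependence between models is arbitrary, and population ties are allowed.*

*Proof.* Put $t=\delta/(M-1)$ and number the models so that $\theta_1\ge\dots\ge\theta_M$. If $p_{r+1,r}>t$ for every $r<M$, then every supported tier list has $\rho(1)\le\dots\le\rho(M)$ and so has no inversion. By a union bound over $r$, it suffices to show that

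$$\Pr(p_{jk}\le t)\le t\qquad\text{whenever }\theta_j\le\theta_k,\text{ that is, whenever } p_+\le p_-. \tag{6}$$

Fix a support of size $m$ and list its $2^m$ patterns in decreasing order of $n_+$, breaking ties arbitrarily. By (2), the $\ell$-th pattern has $p_{jk}\ge\ell/2^m$, so only the first $\lfloor t2^m\rfloor$ can have $p_{jk}\le t$. By (1) and $p_+\le p_-$, these are the least likely patterns of the list. They therefore carry at most a fraction $t$ of its total probability. Summing over supports gives (6). □

This contains Theorem 4 of the source paper at full strength. That rule releases the order of the sample means only when $p_{jk}\le\delta/(M-1)$ for every $j$ placed above $k$. Any order it releases is thus supported, so it releases an inversion with probability at most $\delta$. The second paragraph of the proof works for every $t\in[0,1]$, so it also gives the per-pair guarantee, Theorem 3 of that paper.

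### 4.3 When only some cuts pass

Theorem 2 covers all supported tier lists on one event, so the evaluator may choose among them after seeing the data.

**Corollary 3 (Certified tiers).** *In the setting of Theorem 2, sort the models by sample mean. Cut the list at every position where $p_{jk}\le\delta/(M-1)$ for all $j$ before the cut and all $k$ after it. The resulting tier list contains an inversion with probability at most $\delta$.*

*Proof.* Two models in different tiers have a cut between them, so the list is supported. □

When all pairs pass, this rule returns the complete order. Otherwise it can still certify a winner, a leading group or a top segment of the order. The source paper obtains a fallback by running a second certificate and halving $\delta$, whereas the corollary needs no split. It says nothing about pairs inside a tier, some of which that second certificate may resolve.

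## 5 WHAT THE SHORTER ROUTE SAVES

Table 2 compares the proof of Theorem 2 with the source argument, including the per-pair result on which that argument rests (its §4.1, §4.2 and Appendix E).

**Table 2:** Steps in the two proofs of the ranking certificate.

| Task | Source paper | This paper |
|---|---|---|
| Reduce to $M-1$ pairs | a reversal of sample means between true neighbours | the same pairs, with no sample means |
| Describe one pair | conditional law $\mathrm{Bin}(m,\,p_+/s)$ | the product (1) |
| Calibrate the test | a critical value $c(m)$ | position in the list |
| Compare with a fair coin | stochastic monotonicity, quoted | position in the same list |
| Cover tied models | the per-pair argument is reopened | already included in (6) |
| Combine the pairs | union bound | union bound |

The saving is that one ordering both calibrates the test and handles unequal accuracies. The proof never forms a conditional law, so pairs that never disagree need no convention. Dropping the sample means is what yields the extension to tiers. The overall plan is still the source paper's, and the gain is in steps and prerequisites.

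For the lower bounds the gain is smaller, since the argument remains a change of measure. Continuity of a polynomial replaces the triangle inequality and the product bound for total variation. A direct sum replaces the theorem that sufficient statistics preserve total variation.

## 6 RELATED WORK

**The ranking certificate.** The closest work is Anonymous (2027), which contains the only earlier proof of this certificate that we know. We do not revisit its experiments, its counterexample for Holm's procedure or its worst-case family. Using logical relations between comparisons to reduce multiplicity is older (Shaffer, 1986), as is the control of directional errors in multiple comparisons (Bofinger, 1985).

**The sign test.** The test is due to McNemar (1947), and Hemelrijk (1952) studies the sign test with tied observations omitted. Inequality (6) is classical. The usual route first establishes validity under symmetry (Hoeffding, 1952) and then moves to the one-sided null by monotonicity or coupling (Lehmann & Romano, 2005; see also Cai, 2021, Appendix B). Our list merges two familiar ideas from that route, the counting p-value of a randomization test and a monotone likelihood ratio. Its averaging step is the simplest case of Chebyshev's sum inequality (Hardy et al., 1952). We claim no novelty for these ingredients.

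**Rank verification and tiers.** Hung & Fithian (2019) verify ranks without a multiplicity correction in a class of exponential families. Sood (2025) does so for top sets of Gaussian means with known covariance. Neither setting covers an arbitrary law of binary score vectors, and we do not claim that the factor $M-1$ is necessary here. Khosravi & Huo (2026) give anytime-valid leaderboard tiers that bound each model's rank. The tiers of Corollary 3 hold at a fixed sample size and order every cross-tier pair, though they may separate exactly tied models.

**Lower bounds.** The inequality behind Theorem 1 is Le Cam's testing argument, presented in Tsybakov (2008). Its application to these tilts, and the formula (5), are due to Anonymous (2027).

## 7 CONCLUSION

For a fixed set of models with binary scores on $n$ shared i.i.d. items, the ranking certificate follows from two facts. A wrong order must reverse one of $M-1$ fixed pairs. For each such pair and each support, the patterns that pass in the reversed direction make up at most a fraction $\delta/(M-1)$ of the list and are its least likely members. The same two facts certify every supported tier list.
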